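\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HK}{\mathbb{H}_X}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sprod}[1]{\langle#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Boundary non-crossing probabilities: a short proof]{Boundary non-crossing probabilities of Gaussian processes: a short proof of the two-term asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a continuous centered Gaussian process on a compact metric space $\T$, let $f$ belong to its reproducing kernel Hilbert space, and put
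$$
P_{f,u}:=\pr\bigl(\forall t\in\T\ \ X_t+f(t)\le u(t)\bigr).
$$
Hashorva, Mishura and Shevchenko expanded $\log P_{yf,u}$ up to $o(y)$ as $y\to+\infty$, under positivity and injectivity conditions on the covariance and a condition on the lower semicontinuous boundary $u$. We give a short self-contained proof of their theorem. Suitably normalized, $P_{yf,u}^{1/y}$ is an $L^y$ norm that is non-decreasing in $y$, and the expansion expresses its convergence to an $L^\infty$ norm. When the three conditions are dropped, the argument still gives the coefficient of $y$ as an essential supremum, which may be infinite. Two examples are worked out.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the boundary non-crossing probabilities
$$
P_{f,u}:=\pr\bigl(\forall t\in\T\ \ X_t+f(t)\le u(t)\bigr)
$$
of a continuous centered Gaussian process $X$ on a compact metric space $\T$. The boundary $u\colon\T\to\R$ is fixed, the trend $f$ lies in the reproducing kernel Hilbert space $\HK$ of $X$, and the question is how fast $P_{yf,u}$ decays as $y\to+\infty$.

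The question was first studied for particular processes: see \cite{BHH07,Has05} for the Wiener process, \cite{BMHH03} for the Brownian bridge, \cite{Has10} for the Brownian pillow and \cite{HMS15} for fractional Brownian motion. A general answer is due to Hashorva, Mishura and Shevchenko \cite[Theorem 2.12]{HMS}. Let $\tilde f$ be the majorant of $f$ with the least norm in $\HK$. Under conditions (P), (D) and (U), recalled in Subsection~\ref{sec:asymp}, they show that $\tilde f$ is the image of a finite non-negative measure $\tilde\gamma$ under the covariance operator, and that
\begin{equation}\label{eq:expansion}
\log P_{yf,u}=-\frac{y^2}{2}\norm{\tilde f}_{\HK}^2+y\,\Theta(\tilde\gamma,u)+o(y),\quad y\to+\infty,
\end{equation}
where $\Theta(\tilde\gamma,u)=\int u\,d\tilde\gamma$. Their proof has three stages. The first is an upper bound. The second is a family of lower bounds, one for each corridor below $u$. In the third, the bounds are matched by shrinking the corridor at a sufficiently slow rate depending on $y$.

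We replace these stages by one monotone limit. If $Z$ is the Gaussian variable that represents $\tilde f$, then
\begin{equation}\label{eq:idea}
e^{y\norm{\tilde f}_{\HK}^2/2}\,P_{yf,u}^{1/y}
=\bigl\lVert e^{Z}\,\ind{\{X\le u+y(\tilde f-f)\}}\bigr\rVert_{L^y(\pr)}.
\end{equation}
Both the event and the exponent of the norm grow with $y$, so the right-hand side increases to an $L^\infty$ norm. The limit therefore exists for every $f\in\HK$ and every $u$, although it may be zero or infinite. Conditions (P) and (U) serve only to compute it. The proof uses no fact about Gaussian processes beyond the Laplace transform of a normal variable and the continuity of the covariance.

Several ingredients are not new. The change of measure along $\tilde f$, the first-order condition for $\tilde f$, and the integration of pathwise inequalities against $\tilde\gamma$ all appear in \cite{HMS}; we prove what we need of them. For high minima, related Laplace transform representations are used by Wu, Chakrabarty and Samorodnitsky \cite[(3.7)]{WCS} and by D\k{e}bicki, Hashorva and Novikov \cite[(11)]{DHN}, who obtain finer asymptotics in more special settings. Aurzada and Dereich \cite{AD13} bound shifted Gaussian probabilities by applying H\"older's inequality to the Cameron--Martin density; see also \cite{KL98} for shift inequalities. The convergence of $L^p$ norms to the $L^\infty$ norm is a textbook fact. Our contribution is to read the change of measure as the monotone norm \eqref{eq:idea}, so that there are no bounds to match.

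Section~\ref{sec:main} begins with notation, and Subsections~\ref{sec:monotone} and~\ref{sec:asymp} complete the proof of \eqref{eq:expansion}. Nothing after them is needed for it. Subsection~\ref{sec:general} describes what remains true without (P), (D) and (U). Section~\ref{sec:appl} treats the Wiener process, for which (P) fails, and a Gaussian sequence for which (U) fails. Appendix~\ref{sec:aux} holds two lemmas used only for the Wiener process.

\section{Main results}\label{sec:main}

Inequalities between functions are meant at every point of $\T$. For a random variable $V\ge0$ and $p>0$ we write $\norm{V}_p=(\E V^p)^{1/p}$. By convention, $\log0=-\infty$, and an essential supremum over a null event equals $-\infty$.

Let $\mathcal H_X$ be the closed linear span of $\{X_t,t\in\T\}$ in $L^2(\pr)$. The space $\HK$ consists of the functions
$$
h(t)=\E[X_tZ_h],\quad Z_h\in\mathcal H_X,\qquad\text{with}\quad (h,k)_{\HK}=\E[Z_hZ_k];
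$$
the variable $Z_h$ is determined by $h$. The covariance $R(t,s)=\E[X_tX_s]$ is continuous, and so is every $h\in\HK$.

Put $\T_1=\{t:R(t,t)>0\}$. Denote by $M(\T_1)$ the finite signed measures on $\T_1$, and by $M^+(\T_1)$ the non-negative ones. For $\mu\in M(\T_1)$ set $\sprod{x,\mu}=\int_{\T_1}x\,d\mu$ and $\mathcal R\mu(t)=\sprod{R(t,\cdot),\mu}$. By Fubini's theorem, $\mathcal R\mu\in\HK$ and
\begin{equation}\label{eq:fubini}
Z_{\mathcal R\mu}=\sprod{X,\mu},\qquad (k,\mathcal R\mu)_{\HK}=\sprod{k,\mu},\quad k\in\HK.
\end{equation}

We include the usual proof of the following classical formula.

\begin{lemma}[Cameron--Martin formula]\label{lem:cm}
For $h\in\HK$ and a Borel set $B\subset C(\T)$,
$$
\pr(X+h\in B)=e^{-\norm{h}_{\HK}^2/2}\,\E\bigl[e^{Z_h}\ind{\{X\in B\}}\bigr].
$$
\end{lemma}

\begin{proof}
For a finite sum $\eta=\sum a_iX_{t_i}$, the variable $Z_h+\eta$ is centered normal, so
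$$
e^{-\norm{h}_{\HK}^2/2}\,\E e^{Z_h+\eta}
=e^{\E\eta^2/2+\sum a_ih(t_i)}=\E e^{\sum a_i(X_{t_i}+h(t_i))}.
$$
Hence the two sides, as measures in $B$, have the same finite-dimensional distributions.
\end{proof}

\subsection{A monotone limit for non-crossing probabilities}\label{sec:monotone}

\begin{theorem}\label{thm:monotone}
Let $f,h\in\HK$ with $h\ge f$, and let $u\colon\T\to\R$ be any function. Put $A_y=\{X\le u+y(h-f)\}$ and $A=\bigcup_{y>0}A_y$. Then
\begin{equation}\label{eq:monotone}
\frac1y\log P_{yf,u}+\frac y2\norm{h}_{\HK}^2\ \uparrow\ \esssup_A Z_h,\quad y\uparrow+\infty.
\end{equation}
\end{theorem}

\begin{proof}
The inequality $X+yf\le u$ is the same as $X+yh\le u+y(h-f)$. So Lemma~\ref{lem:cm}, with the shift $yh$, gives
$$
e^{y\norm{h}_{\HK}^2/2}\,P_{yf,u}^{1/y}=\norm{e^{Z_h}\ind{A_y}}_y .
$$
The quantity $\norm{e^{Z_h}\ind{A_s}}_p$ is non-decreasing in $s$ because $h\ge f$, and in $p$ by Jensen's inequality. Along $s=p=y$ it therefore increases to
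$$
\sup_{p>0}\,\sup_{s>0}\norm{e^{Z_h}\ind{A_s}}_p
=\sup_{p>0}\norm{e^{Z_h}\ind{A}}_p=\norm{e^{Z_h}\ind{A}}_\infty .
$$
The first equality is monotone convergence. The second holds because $c\,\pr(V>c)^{1/p}\le\norm{V}_p\le\norm{V}_\infty$ for $V\ge0$ and $c>0$. Taking logarithms gives \eqref{eq:monotone}.
\end{proof}

\subsection{Asymptotics}\label{sec:asymp}

For $f\in\HK$, the convex set $C_f=\{h\in\HK:h\ge f\}$ is closed, since $h(t)=\E[X_tZ_h]$ is continuous in $h$. It thus has a unique element $\tilde f$ of least norm. If $\tilde f+k\in C_f$, then $\norm{\tilde f+\eps k}_{\HK}^2\ge\norm{\tilde f}_{\HK}^2$ for $0\le\eps\le1$. Differentiating at $\eps=0$, we get
\begin{equation}\label{eq:first}
(k,\tilde f)_{\HK}\ge0\quad\text{for all }k\in\HK\text{ with }k\ge f-\tilde f.
\end{equation}

The conditions of \cite{HMS} are as follows; the first is written there in terms of $\mathcal H_X$, which is isometric to $\HK$.
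\begin{itemize}
\item[(P)] If $h\in\HK$ and $(k,h)_{\HK}\ge0$ for all non-negative $k\in\HK$, then $h=\mathcal R\gamma$ for some $\gamma\in M^+(\T_1)$.
\item[(D)] The operator $\mathcal R$ is one-to-one on $M(\T_1)$.
\item[(U)] There are $u_n\in C(\T)$ with $u_n\uparrow u$ on $\T_1$ and $\pr(u_n\le X\le u)>0$ for every $n$.
\end{itemize}
A lower semicontinuous $u$ is bounded below, so $\Theta(\gamma,u)=\int_{\T_1}u\,d\gamma\in(-\infty,+\infty]$ is defined for $\gamma\in M^+(\T_1)$. The next statement contains \cite[Theorem 2.12]{HMS}. Condition (D) only makes $\tilde\gamma$ unique, and we omit it.

\begin{theorem}\label{thm:main}
Assume {\rm(P)}. Let $f\in\HK$, and let $u\colon\T\to\R$ be lower semicontinuous and satisfy {\rm(U)}. Then $\tilde f=\mathcal R\tilde\gamma$ for some $\tilde\gamma\in M^+(\T_1)$, and for any such $\tilde\gamma$
\begin{equation}\label{eq:main}
\frac1y\log P_{yf,u}+\frac y2\norm{\tilde f}_{\HK}^2\ \uparrow\ \Theta(\tilde\gamma,u),\quad y\uparrow+\infty.
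\end{equation}
Thus \eqref{eq:expansion} holds; when $\Theta(\tilde\gamma,u)=+\infty$, it is to be read as \eqref{eq:main}.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:first} applies to every $k\ge0$, so (P) gives $\tilde f=\mathcal R\tilde\gamma$ with $\tilde\gamma\in M^+(\T_1)$. It also applies to $k=f-\tilde f$, so $\sprod{\tilde f-f,\tilde\gamma}\le0$ by \eqref{eq:fubini}.

By Theorem~\ref{thm:monotone} with $h=\tilde f$, the left-hand side of \eqref{eq:main} increases to $\esssup_A\sprod{X,\tilde\gamma}$. On each $A_y$,
$$
\sprod{X,\tilde\gamma}\le\Theta(\tilde\gamma,u)+y\sprod{\tilde f-f,\tilde\gamma}\le\Theta(\tilde\gamma,u).
$$
On the event $\{u_n\le X\le u\}\subset A$, which has positive probability, $\sprod{X,\tilde\gamma}\ge\Theta(\tilde\gamma,u_n)$. As $\Theta(\tilde\gamma,u_n)\uparrow\Theta(\tilde\gamma,u)$ by monotone convergence, the essential supremum is $\Theta(\tilde\gamma,u)$.
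\end{proof}

\begin{remark}\label{rem:G}
The second paragraph of the proof uses neither (P) nor the minimality of $\tilde f$. Under (U), it gives \eqref{eq:main} for any $\tilde f=\mathcal R\tilde\gamma$ with $\tilde\gamma\in M^+(\T_1)$, $\sprod{f-\tilde f,\tilde\gamma}\ge0$ and $\tilde f\ge f$. These are conditions (G1)--(G3) of \cite{HMS}, so Theorem~2.10 and Corollary~2.13 of that paper are proved as well.
\end{remark}

\subsection{Asymptotics without (P) and (U)}\label{sec:general}

For $h=\tilde f$, the event $A$ in Theorem~\ref{thm:monotone} can always be replaced by $\{X\le u\}$.

\begin{theorem}\label{thm:general}
For every $f\in\HK$ and every $u\colon\T\to\R$,
$$
\frac1y\log P_{yf,u}+\frac y2\norm{\tilde f}_{\HK}^2\ \uparrow\ \theta:=\esssup_{\{X\le u\}}Z_{\tilde f}\in[-\infty,+\infty],\quad y\uparrow+\infty.
$$
In particular, $\log P_{yf,u}=-\frac{y^2}{2}\norm{\tilde f}_{\HK}^2+cy+o(y)$ for some real $c$ if and only if $\theta$ is finite, and then $c=\theta$.
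\end{theorem}

\begin{proof}
Put $Z=Z_{\tilde f}$ and $g=\tilde f-f$. Taking $k=\pm g$ in \eqref{eq:first} gives $\E[ZZ_g]=0$. Adjoin to $\T$ an isolated point at which the process equals $Z$. Then $g$ extends to this point with the value $\E[ZZ_g]=0$, so by Lemma~\ref{lem:cm} the laws of $(X-yg,Z)$ and $(X,Z)$ have the same null sets. Hence, for all real $c$ and $y>0$, the event $\{X\le u+yg,\ Z>c\}$ is null exactly when $\{X\le u,\ Z>c\}$ is. Now apply Theorem~\ref{thm:monotone} with $h=\tilde f$.
\end{proof}

\section{Applications}\label{sec:appl}

We compute $\theta$ in two cases that lie outside Theorem~\ref{thm:main}.

\subsection{Wiener process on $[0,b]$}

Let $X=W$ be a standard Wiener process on $[0,b]$. Then $\mathbb H_W$ consists of the absolutely continuous $h$ with $h(0)=0$ and $h'\in L^2[0,b]$, and $Z_h=\int_0^bh'\,dW$.

Condition (P) fails here. For $f(t)=t^{3/4}$, integration by parts gives $(k,f)_{\mathbb H_W}\ge0$ for all non-negative $k\in\mathbb H_W$; the boundary term at $0$ vanishes since $k(t)=O(\sqrt t)$. In particular $\tilde f=f$. But $f$ is not Lipschitz, whereas $\mathcal R\gamma$ is Lipschitz for every finite $\gamma$.

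One must therefore allow infinite mass near $0$. By Lemma~\ref{lem:measure}, for any $f\in\mathbb H_W$ there is a non-negative measure $\tilde\gamma$ on $(0,b]$ with $\tilde f'(s)=\tilde\gamma([s,b])<\infty$ for almost all $s$. The following result should be compared with \cite[Theorem 3.1]{HMS}, where the asymptotics is stated for $u(0)>0$; see also \cite{BHH07}.

\begin{theorem}\label{thm:wiener}
Let $f\in\mathbb H_W$, and let $u\colon[0,b]\to\R$ be lower semicontinuous with $P_{0,u}>0$. Then $\Theta=\int_{(0,b]}u\,d\tilde\gamma$ is well defined in $(-\infty,+\infty]$, and $\theta=\Theta$. In particular, \eqref{eq:expansion} holds if this integral is finite.
\end{theorem}

\begin{proof}
For any sequence $t_n\downarrow0$ of positive times, Blumenthal's zero--one law shows that almost surely $W_{t_n}>0$ infinitely often. As $P_{0,u}>0$, it follows that $u>0$ on some interval $(0,\delta_0)$. So $\Theta$ is well defined, and $\Theta_\delta:=\int_{(\delta,b]}u\,d\tilde\gamma\to\Theta$ as $\delta\downarrow0$.

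Put $Z=Z_{\tilde f}$ and $Y_\delta=\int_{(\delta,b]}W\,d\tilde\gamma$. By the stochastic Fubini theorem,
$$
Z-Y_\delta=\int_0^\delta\tilde\gamma([s,\delta])\,dW_s .
$$
This variable depends only on $W|_{[0,\delta]}$, and it tends to $0$ in $L^2$ because the integrand is dominated by $\tilde f'$. On $\{W\le u\}$ we have $Y_\delta\le\Theta_\delta$, whence $\theta\le\Theta$.

Conversely, fix $c<\Theta$ and $\eps>0$. For small $\delta$ we have $\Theta_\delta>c$, and the event
$$
\{W\le u\text{ on }[0,\delta],\ \ W_\delta<u(\delta),\ \ Z-Y_\delta>-\eps\}
$$
has positive probability. Condition on $W|_{[0,\delta]}$ within this event. By the Markov property, Lemma~\ref{lem:open} and the full support of the Wiener measure, with positive conditional probability $W<u$ on $[\delta,b]$ and $Y_\delta>c$. Hence $\theta\ge c-\eps$.
\end{proof}

For example, let $b=1$ and $f(t)=t^{3/4}$. Then $\norm{\tilde f}_{\mathbb H_W}^2=9/8$, and $\tilde\gamma$ has density $\frac3{16}t^{-5/4}$ and an atom of mass $\frac34$ at $1$. For $u(t)=t^{1/3}$, the law of the iterated logarithm and the Markov property give $P_{0,u}>0$, so
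$$
\log\pr\bigl(\forall t\in[0,1]\ \ W_t+yt^{3/4}\le t^{1/3}\bigr)=-\tfrac9{16}y^2+3y+o(y).
$$
For $u\equiv1$, on the other hand, $\theta=+\infty$.

\subsection{A Gaussian sequence}

In \cite[Remark 2.9]{HMS} it is conjectured that, under (D), condition (U) follows from $P_{0,u}>0$ and $u\ge0$ on $\T\setminus\T_1$. The following example shows that it does not.

Let $\T=\{0,1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the non-negative integers, and let $\xi,\eta_1,\eta_2,\dots$ be independent standard normal variables. For $n\ge1$ put
$$
X_0=\xi,\quad X_n=\frac1n\Bigl(\xi+\frac{\eta_n}{n}\Bigr),\quad X_\infty=0,
\qquad u(0)=2,\quad u(n)=\frac1n,\quad u(\infty)=0.
$$
The function $u$ is continuous, and so is $X$, since $\eta_n/n\to0$ almost surely. Condition (D) holds. Indeed, $\mathcal R\mu=0$ means $\sprod{X,\mu}=0$; taking the covariance with $\eta_n$ gives $\mu(\{n\})=0$ for $n\ge1$, and then $\mu(\{0\})=0$.

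Let $\tilde\gamma$ be the unit mass at $0$ and $f=\mathcal R\tilde\gamma$. Every $h\in C_f$ has $\norm{h}_{\HK}\ge h(0)\ge1=\norm{f}_{\HK}$, so $\tilde f=f$ and $Z_{\tilde f}=\xi$. On $\{X\le u\}$ we have $\xi+\eta_n/n\le1$ for all $n$, hence $\xi\le1$ almost surely. For each $\eps>0$, the event
$$
\{1-2\eps<\xi<1-\eps,\ \ \forall n\ge1\ \eta_n\le n\eps\}
$$
lies in $\{X\le u\}$ and has positive probability, because $\sum_n\pr(\eta_n>n\eps)<\infty$. Thus $P_{0,u}>0$ and $\theta=1$, that is,
$$
\log P_{yf,u}=-\tfrac12y^2+y+o(y).
$$
If (U) held, Remark~\ref{rem:G} would give the coefficient $\Theta(\tilde\gamma,u)=2$ instead. So (U) fails.

\appendix
\section{Auxiliary statements}\label{sec:aux}

Both lemmas are standard and are used only in Theorem~\ref{thm:wiener}.

\begin{lemma}\label{lem:measure}
For $f\in\mathbb H_W$ there is a non-negative measure $\tilde\gamma$ on $(0,b]$, finite on compact subsets, such that $\tilde f'(s)=\tilde\gamma([s,b])$ for almost all $s$.
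\end{lemma}

\begin{proof}
Let $0<s<t<b$ be Lebesgue points of $\tilde f'$. For small $\eps>0$, the elements of $\mathbb H_W$ with derivatives $\ind{[s,s+\eps]}-\ind{[t,t+\eps]}$ and $\ind{[t,t+\eps]}$ are non-negative. Insert them in \eqref{eq:first}, divide by $\eps$ and let $\eps\downarrow0$ to get $\tilde f'(s)\ge\tilde f'(t)\ge0$. So $\tilde f'$ has a non-negative, non-increasing, left-continuous version on $(0,b]$, which defines $\tilde\gamma$.
\end{proof}

\begin{lemma}\label{lem:open}
Let $u\colon[\delta,b]\to\R$ be lower semicontinuous, let $\gamma$ be a finite non-negative measure on $(\delta,b]$, and let $x<u(\delta)$ and $c<\int u\,d\gamma$. In the space $\{g\in C([\delta,b]):g(\delta)=x\}$, the functions with $g<u$ and $\int g\,d\gamma>c$ form a non-empty open set.
\end{lemma}

\begin{proof}
The set is open because $u-g$ attains its minimum and $\gamma$ is finite. Since $u$ is a strictly increasing limit of continuous functions, there is a continuous $g_0<u$ with $\int g_0\,d\gamma>c$. Put $g=(1-\lambda)x+\lambda g_0$, where $\lambda(t)=\min\{1,(t-\delta)/\eps\}$. For small $\eps$ we have $g<u$, because $x<u$ near $\delta$, and $\int g\,d\gamma>c$ by bounded convergence.
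\end{proof}

\begin{thebibliography}{99}

\bibitem{AD13} F. Aurzada and S. Dereich, Universality of the asymptotics of the one-sided exit problem for integrated processes, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 236--251.

\bibitem{BHH07} W. Bischoff, E. Hashorva and J. H\"usler, An asymptotic result for non crossing probabilities of Brownian motion with trend, \emph{Comm. Statist. Theory Methods} 36 (2007), 2821--2828.

\bibitem{BMHH03} W. Bischoff, E. Hashorva, J. H\"usler and F. Miller, Asymptotics of a boundary crossing probability of a Brownian bridge with general trend, \emph{Methodol. Comput. Appl. Probab.} 5 (2003), 271--287.

\bibitem{DHN} K. D\k{e}bicki, E. Hashorva and S. Novikov, Tail behaviour of infimum of Gaussian processes, arXiv:2611.11285 (2026).

\bibitem{Has05} E. Hashorva, Exact asymptotics for boundary crossing probabilities of Brownian motion with piecewise linear trend, \emph{Electron. Commun. Probab.} 10 (2005), 207--217.

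\bibitem{Has10} E. Hashorva, Boundary non-crossings of Brownian pillow, \emph{J. Theoret. Probab.} 23 (2010), 193--208.

\bibitem{HMS15} E. Hashorva, Yu. Mishura and O. Seleznjev, Boundary non-crossing probabilities for fractional Brownian motion with trend, arXiv:1309.7624 (2013).

\bibitem{HMS} E. Hashorva, Yu. Mishura and G. Shevchenko, Boundary non-crossing probabilities of Gaussian processes: sharp bounds and asymptotics, arXiv:1903.06091 (2019).

\bibitem{KL98} J. Kuelbs and W. V. Li, Some shift inequalities for Gaussian measures, in \emph{High Dimensional Probability}, Progr. Probab. 43, Birkh\"auser, Basel, 1998, 233--243.

\bibitem{WCS} Z. Wu, A. Chakrabarty and G. Samorodnitsky, High minima of non-smooth Gaussian processes, arXiv:1902.10894 (2019).

\end{thebibliography}

\end{document}
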